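\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sP}{\mathsf{P}}
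\newcommand{\eps}{\varepsilon}
\newcommand{\rhod}{\rho_{\mathrm d}}
\newcommand{\mud}{\mu_{\mathrm d}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\ab}[1]{\langle #1\rangle}

\title{GANs as Stochastic Algorithms that Converge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the original training algorithm for generative adversarial networks (GANs) converges almost surely to the data distribution when both networks are infinitely wide, in the kernel regime. The algorithm alternates single minibatch gradient steps on the minimax log-loss, with weight decay on the discriminator and a vanishing penalty on the size of the generator's output. It needs no optimal discriminator, gradient penalty, preconditioning, or injected noise. The data may have any smooth positive density on the $d$-dimensional torus. The initialization, the batch size, and the latent dimension are arbitrary, and deep ReLU generators are covered. Huang and Zhang showed that GAN training follows a convergent gradient flow up to a mean squared error (MSE) fitting, and suggested that this fitting alone can cause divergence. We show that without the output penalty it can, even for a universal generator, but only if the outputs become unbounded. The proof combines a strict data-processing inequality for the regularized Jensen-Shannon divergence, a lower bound on the MSE step that just matches the growth of the parameters, and a four-trajectory coupling by which minibatch noise breaks collapsed modes.
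\end{abstract}

\section{Introduction}\label{sec:intro}
To learn an unknown distribution $\mud$ from samples, a {\it generative adversarial network} (GAN) plays the game
\begin{equation}\label{game}
\min_G\max_D\big\{\E_{X\sim\mud}[\ln D(X)]+\E_Z[\ln(1-D(G(Z)))]\big\},
\end{equation}
where $Z$ is a latent random variable, $G$ is the generator, and $D$ is the discriminator. The algorithm of \citet{Goodfellow14} alternates minibatch gradient steps for $D$ and for $G$. The basic question is whether the law of $G(Z)$ then tends to $\mud$.

\citet{HZ23} answered this for an idealization. They identified the algorithm as a scheme for simulating the gradient flow of the Jensen-Shannon divergence, and proved that the flow converges. Three things separate the scheme from the flow. The discriminator is not optimal. Expectations are replaced by minibatch averages. Finally, the generator does not move its samples to the positions that the flow prescribes, but takes one gradient step on the mean squared error (MSE) to these positions. Huang and Zhang argued heuristically that the last feature is enough to make training fail.

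In this paper, we analyze the algorithm itself, with all three features, for infinitely wide networks and data on the torus. Theorem~\ref{thm:main} shows that the generated distribution converges to $\mud$ {\it almost surely, from every initialization}. The convergence is exact and holds along the whole sequence of iterates. The generator may start as a constant map, the batch size may be one, and the latent dimension may be smaller than the data dimension.

We add two regularizers to \eqref{game}. One is a small fixed weight decay on the discriminator, which does not move the equilibrium. The other is a penalty on the size of $G(Z)$, whose coefficient tends to zero. Without this penalty, convergence still holds whenever $\E_Z|G(Z)|$ stays bounded, and Proposition~\ref{prop:diverge} shows that this condition cannot be dropped. For the wide generators considered here, this settles the question about MSE fitting: it can cause divergence, but not while the outputs are bounded.

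\medskip\noindent
{\bf Our Methodology.}
A standard Lyapunov argument shows that the gradients of both players are small most of the time. There are three obstacles between this fact and convergence to $\mud$.

First, the parameters may run to infinity, where a small gradient says little. The MSE step smooths the discriminator's signal over the latent space, and a rapidly oscillating generator makes it smooth the signal away. We observe that the loss is at most proportional to the norm of the parameters, as long as the outputs are bounded (Lemma~\ref{lem:tame}). This norm is $O(\sqrt t)$ at training time $t$. A persistent signal would therefore dissipate energy at rate $1/t$, which is just not integrable.

Second, the signal can vanish at the wrong distribution, as it does in mode collapse. Testing the discriminator's optimality condition with the weighted Laplacian $\Delta_{\mud}$, which drives the flow of \citet{HZ23}, we prove that at every such distribution the generator's loss has negative mean curvature (Proposition~\ref{prop:landscape}). This uses the curvature of the log-loss. By Bessel's inequality, a fixed finite set of directions detects the instability, however complicated the generator is.

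Third, the generator's gradient noise vanishes exactly at these states. The usual theorems on the avoidance of saddle points thus do not apply. We use a second-order effect: one real sample perturbs the discriminator, and one latent sample passes the perturbation to the generator. A mixed difference of four coupled trajectories isolates this effect and grows exponentially (Proposition~\ref{prop:escape}).

\medskip\noindent
{\bf Relations to the Literature.}
The convergence results of \citet{Heusel17}, \citet{NK17}, \citet{MGN18}, and \citet{FR20} concern local equilibria. \citet{LJJ20} reach stationary points of nonconvex-concave games, and our Lyapunov function is of the type used by \citet{YKH20}. Global results are known for structured targets \citep{Lei20,AL23} and for linear discriminators, which match means \citep{Balaji21}. \citet{MN21} prove global convergence of a preconditioned MMD GAN under a nondegeneracy condition imposed along the trajectory.

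For wide networks, \citet{Franceschi22} derive the kernel dynamics of GANs, and \citet{Becker22} exhibit instabilities and bad local minima with kernel discriminators. Closest to us are \citet{No21}, who study the stationary points of a Wasserstein GAN with an infinitely wide generator, and \citet[Section 7.2]{Yang22}, who relates critical points in parameter space to those of the Wasserstein gradient flow. Results on critical points do not control trajectories that go to infinity, which is how training fails in Proposition~\ref{prop:diverge}. A kernel-regularized Kullback-Leibler divergence, analogous to our objective, is studied by \citet{GAG21}. To our knowledge, no earlier result gives convergence of the original algorithm to a nonparametric target from an arbitrary initialization.

Several tools are borrowed. Weighting a gradient by the norm of the point comes from the compactness condition of \citet{Cerami78}. Saddle avoidance under nondegenerate noise is due to \citet{Pemantle90}; see also \citet{MHKC20}. Our coupling extends the two-trajectory argument of \citet{Jin17}, and we control it by logarithmic convexity in the manner of \citet{AN67}.

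\medskip\noindent
{\bf Organization of the paper.}
Section~\ref{sec:prelim} describes the networks and the algorithm, and Section~\ref{sec:main} states the results. Sections~\ref{sec:landscape}, \ref{sec:MSE}, and \ref{sec:escape} treat the discriminator, the MSE fitting, and the noise. Section~\ref{sec:conv} proves Theorem~\ref{thm:main}. Two longer proofs are in the appendices.

\medskip\noindent
{\bf Notation.}
Let $\T^d=\R^d/\Z^d$, with uniform distribution $\Leb$. Functions on $\T^d$ are identified with periodic functions on $\R^d$. The set $\mathcal P(\T^d)$ of probability measures carries the weak topology, in which it is compact. We write $|S|$ for the volume of a set and $\E_Z$ for the expectation over $Z$ alone. A prime on a map between Hilbert spaces denotes its derivative. Positive constants $c,C$ may change from line to line.

\section{Preliminaries}\label{sec:prelim}

\subsection{Wide Networks}
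In the kernel regime \citep{JGH18}, a network is affine in its parameters, and gradient descent on the parameters is gradient descent in a reproducing kernel Hilbert space (RKHS). We work directly with this description.

The latent variable $Z$ takes values in $\Omega=(0,1)^n$. Let $K$ be a kernel on $\Omega$ with RKHS $\cH_K$, and set $\cH=(\cH_K)^d$ and $K_z=K(z,\cdot)$. A generator is a map $G=G_1+g$, where $g\in\cH$ and the initial generator $G_1:\Omega\to\R^d$ is any Borel map with $\E_Z|G_1(Z)|<\infty$. The generated distribution $\nu^g\in\mathcal P(\T^d)$ is the law of $G(Z)$ modulo $\Z^d$.

Let $Q$ be an even function on $\T^d$ with positive Fourier coefficients. The RKHS $\cF$ of the kernel $Q(x-y)$ has norm $\|f\|_\cF^2=\sum_{j\in\Z^d}|\hat f(j)|^2/\hat Q(j)$, and $f(y)=\ab{f,Q_y}$ with $Q_y=Q(\cdot-y)$. A discriminator is given by its logit $f\in\cF$. We always write
\[
D=\frac1{1+e^{-f}},\qquad \phi_f=\ln(1-D),\qquad\text{so that}\quad\nabla\phi_f=-D\nabla f.
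\]

\begin{assumption}\label{asm:net}
(i) $Z$ has a bounded, continuous, positive density $\rho^Z$ on $\Omega$.

(ii) $H_0^s(\Omega)\subseteq\cH_K\subseteq H^s(\Omega)$ with continuous inclusions, for some $s\ge1$ with $s>n/2$.

(iii) $\hat Q(j)\asymp(1+|j|)^{-2r}$ for some $r>d/2+3$.
\end{assumption}

Thus $K$ is bounded, $\cF=H^r(\T^d)$ with equivalent norms, and $y\mapsto Q_y\in\cF$ is of class $C^3$.

\begin{remark}\label{rem:relu}
The neural tangent kernel of a deep fully connected ReLU network on the sphere $\mathbb S^n$ has RKHS $H^{(n+1)/2}(\mathbb S^n)$ \citep{BB21,CX21}. With input $(z,1)/|(z,1)|$, such a generator satisfies (ii) with $s=(n+1)/2$. Condition (iii) holds for an infinitely wide layer of random Fourier features whose frequencies $j\in\Z^d$ have probabilities proportional to $(1+|j|)^{-2r}$.
\end{remark}

We will use polynomial approximation in Sobolev spaces \citep{DS80}. On the unit cube of $\R^p$, the $H^\sigma$-distance from $u$ to the polynomials of degree less than $\sigma$ is at most $C|u|_{H^\sigma}$, where $|\cdot|_{H^\sigma}$ is the top-order (Slobodeckij) seminorm. By scaling, if $\sigma\ge1$, $\sigma>p/2$, and $S$ is a cube of side $\ell$, then
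\begin{align}
\inf_{\deg P<\sigma}\|u-P\|_{L^\infty(S)}&\le C\ell^{\sigma-p/2}|u|_{H^\sigma(S)},\label{poly}\\
\|\nabla u\|_{L^1(S)}&\le C\ell^{-1}\|u\|_{L^1(S)}+C\ell^{\sigma-1+p/2}|u|_{H^\sigma(S)}.\label{interp}
\end{align}

\subsection{The Regularized Jensen-Shannon Divergence}
For a weight decay $\lambda\in(0,1]$ and $\nu\in\mathcal P(\T^d)$, let
\[
V(\nu,f)=\int\ln(2D)\,d\mud+\int\ln(2(1-D))\,d\nu-\frac\lambda2\|f\|_\cF^2,\qquad J(\nu)=\max_{f\in\cF}V(\nu,f).
\]
For $\lambda=0$, the supremum is twice the Jensen-Shannon divergence. As $V(\nu,\cdot)$ is $\lambda$-strongly concave, it has a unique maximizer $f=f_\nu$, characterized by
\begin{equation}\label{EL}
\lambda\ab{f,\psi}_\cF=\int(1-D)\psi\,d\mud-\int D\psi\,d\nu,\qquad\forall\psi\in\cF.
\end{equation}
Set $R_0=4\sqrt{Q(0)}/\lambda$.

\begin{lemma}\label{lem:basic}
(i) $\|f_\nu\|_\cF\le R_0/2$, and the first and second derivatives of $f_\nu$ belong to $\cF$.

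(ii) $\nu\mapsto f_\nu\in\cF$ and $J$ are continuous. Also, $J\ge0$, and $J(\nu)=0\iff f_\nu=0\iff\nu=\mud$.

(iii) $f_\nu$ vanishes somewhere on $\T^d$.
\end{lemma}

\begin{proof}
By \eqref{EL}, $\lambda f_\nu$ is the convolution of $Q$ with a measure of total variation at most $2$. As $\sum|j|^4\hat Q(j)<\infty$, this gives (i). By strong concavity, $\lambda\|f_\nu-f_{\nu'}\|_\cF\le\|\int D(y)Q_y\,d(\nu-\nu')\|_\cF$, where $D$ corresponds to $f_\nu$. The continuity follows. Next, $J(\nu)\ge V(\nu,0)=0$, with equality exactly when $f=0$ solves \eqref{EL}, i.e., when $\nu=\mud$. Finally, $\psi=1$ gives $\lambda\hat f_\nu(0)/\hat Q(0)=\int(\frac12-D)\,d(\mud+\nu)$. If $f_\nu$ had a strict sign, the two sides would have opposite signs.
\end{proof}

\subsection{Problem Formulation}
Fix a batch size $m\ge1$ and parameters $\kappa,\bar\tau>0$, $\bar\eta\ge0$, and $\alpha\in(1/2,1)$. Let
\[
\tau_k=\bar\tau k^{-\alpha},\qquad\eta_k=\bar\eta\,(\ln(k+1))^{-1/(2s)},\qquad\Pi(y)=\sqrt{1+|y|^2}.
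\]
Start from $G_1$ and any $f_1\in\cF$. At step $k$, draw a fresh minibatch $\omega_k=(x_i,z_i,z_i')_{i\le m}$ of independent samples $x_i\sim\mud$ and $z_i,z_i'\sim\rho^Z$, and set
\begin{align}
f_{k+1}&=f_k+\kappa\tau_k\bigg(\frac1m\sum_{i=1}^m\Big[(1-D_k(x_i))Q_{x_i}-D_k(G_k(z_i))Q_{G_k(z_i)}\Big]-\lambda f_k\bigg),\label{Dstep}\\
G_{k+1}&=G_k+\frac{\tau_k}m\sum_{i=1}^mK_{z_i'}\,\big(D_{k+1}\nabla f_{k+1}-\eta_k\nabla\Pi\big)(G_k(z_i')).\label{Gstep}
\end{align}
For $\lambda=\bar\eta=0$, this is Algorithm 1 of \citet{Goodfellow14} with one discriminator step per iteration. By the equivalence in \citet{HZ23}, \eqref{Gstep} with $\bar\eta=0$ is also one gradient step on the MSE between the points $G_k(z_i')$ and their displacements along $\frac{\nabla D}{2(1-D)}=\frac12D\nabla f$. We write $G_k=G_1+g_k$ and $\nu_k=\nu^{g_k}$. Our goal is to show that $\nu_k\to\mud$.

\section{Main Results and Contributions}\label{sec:main}
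Assumption~\ref{asm:net} and the following condition on the data are in force throughout.

\begin{assumption}\label{asm:data}
$\mud\in\mathcal P(\T^d)$ has a density $\rhod>0$ with $\ln\rhod\in H^{r+1}(\T^d)$.
\end{assumption}

\begin{theorem}\label{thm:main}
There exists $\lambda_0\in(0,1]$, depending only on $(\rhod,Q)$, and for each $\lambda\in(0,\lambda_0]$ there exists $\kappa_0$, depending only on $(\lambda,K,Q)$, with the following property. Let $\kappa\ge\kappa_0$, and let $m$, $\bar\tau$, $\alpha$, $G_1$, and $f_1$ be arbitrary. Then, under \eqref{Dstep}--\eqref{Gstep}, the convergence
\[
\nu_k\to\mud\ \text{ weakly}\qquad\text{and}\qquad D_k\to1/2\ \text{ uniformly}
\]
holds almost surely in each of the following cases:
\begin{itemize}
\item[(i)] $\bar\eta>0$;
\item[(ii)] $\bar\eta=0$, on the event $\{\sup_k\E_Z|G_k(Z)|<\infty\}$;
\item[(iii)] $\bar\eta=0$ and $n=s=1$.
\end{itemize}
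\end{theorem}

The proof is given in Section~\ref{sec:conv}. The theorem does not assume that some generator in $G_1+\cH$ produces $\mud$, nor that $g_k$ stays bounded in $\cH$. The ratio $\kappa$ of the learning rates is a fixed finite number. By (iii) and Remark~\ref{rem:relu}, a ReLU generator with a single latent variable learns $\mud$ in any dimension $d$, with discriminator weight decay as the only regularizer.

\begin{remark}
Any distribution on $\T^d$ satisfies Assumption~\ref{asm:data} once a small Gaussian noise is added to the real samples. Finite widths can be treated by approximation. Suppose that finite-rank kernels converge to $K$ uniformly and to $Q$ in $C^1$, and use the same initial state and samples. By induction in \eqref{Dstep}--\eqref{Gstep}, for each fixed $k$ the resulting generators converge to $G_k$ uniformly and the logits converge to $f_k$ in $C^1$. In cases (i) and (iii), any given accuracy is thus reached with high probability at a finite width. We obtain no rate of convergence and no explicit value of $\lambda_0$, and we make no claim outside the kernel regime.
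\end{remark}

\subsection{Implication for MSE Fitting}
The next result, proved in Appendix~\ref{app:diverge}, shows that the condition in (ii) cannot be removed.

\begin{proposition}\label{prop:diverge}
Let $d=n=1$, $\mud\ne\Leb$, and $\bar\eta=0$, and fix $\lambda,\kappa,m,\alpha$. There exist $\rho^Z$ and $K$ satisfying Assumption~\ref{asm:net} with $s=5$, and an initial state $(G_1,f_1)$, such that
\[
\P(\nu_k\to\Leb\text{ weakly})\to1\qquad\text{as }\bar\tau\to0.
\]
\end{proposition}

The generator class in this example is dense in $L^2(\rho^Z)$. Take $\lambda\le\lambda_0$ and $\kappa$ large. If we change only $K$, replacing it with the ReLU kernel, then training succeeds almost surely by Theorem~\ref{thm:main} (iii). The kernel $K$ enters the algorithm only through the MSE step. In this precise sense, the fitting alone causes the failure, as \citet{HZ23} anticipated. They proposed to replace the MSE by a set-wise loss. Theorem~\ref{thm:main} (i) shows that in our setting a vanishing penalty on the outputs is enough.

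\section{A Strict Data-Processing Inequality}\label{sec:landscape}
Let $\Delta_{\mud}=\Delta+\nabla\ln\rhod\cdot\nabla$. The diffusion generated by $\Delta_{\mud}$ preserves $\mud$, and hence cannot increase the Jensen-Shannon divergence to $\mud$. This argument does not apply to $J$, because the diffusion need not contract $\|\cdot\|_\cF$. The next inequality says that $J$ decreases nonetheless, and strictly, for small $\lambda$. Its proof is in Appendix~\ref{app:landscape}.

\begin{proposition}\label{prop:landscape}
There exists $\lambda_0\in(0,1]$, depending only on $(\rhod,Q)$, such that for all $\lambda\in(0,\lambda_0]$ and all $\nu\ne\mud$, the function $f=f_\nu$ satisfies $\int D\,\Delta_{\mud}f\,d\nu>0$.
\end{proposition}

\begin{corollary}\label{cor:landscape}
Let $\lambda\le\lambda_0$ and $f=f_\nu$. If $\int|\nabla f|^2d\nu=0$ and $\int\Delta\phi_f\,d\nu\ge0$, then $\nu=\mud$.
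\end{corollary}

\begin{proof}
Wherever $\nabla f=0$, we have $\Delta\phi_f=-D\,\Delta_{\mud}f$.
\end{proof}

\section{Dissipation under MSE Fitting}\label{sec:MSE}

\subsection{Preparations}
Write $w=(g,f)$ and $\cW=\{w\in\cH\times\cF:\|f\|_\cF\le R_0\}$. For $\eta\in[0,1]$, define
\[
V_\eta(w)=V(\nu^g,f)+\eta\,\E_Z\Pi(G(Z)),\qquad F_\eta=(-\nabla_gV_\eta,\ \kappa\nabla_fV_\eta).
\]
Let $\hat F_\eta(w,\omega)$ be the unbiased estimate of $F_\eta(w)$ that uses $(z_i')$ in the first component and $(x_i,z_i)$ in the second. Since $K$ is bounded and $y\mapsto Q_y$ is $C^3$, the map $\hat F_\eta(\cdot,\omega)$ and its first two derivatives are bounded on $\cW$, uniformly in $\omega$ and $\eta$. In particular, the Hessian of $V_\eta$ is bounded on $\cW$ by some $L\ge1$ that depends only on $(\lambda,K,Q)$. In Sections~\ref{sec:MSE}--\ref{sec:conv}, we assume
\[
\kappa\ge\kappa_0:=12L^2/\lambda^2.
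\]

Once $\kappa\lambda\tau_k\le1$, \eqref{Dstep} gives $\|f_{k+1}\|_\cF-R_0/2\le(1-\kappa\lambda\tau_k)(\|f_k\|_\cF-R_0/2)$. Hence there is a deterministic $k_0$ such that for $k\ge k_0$ we have $\eta_k\le1$ and $w_k=(g_k,f_k)\in\cW$, and step $k$ maps $\cW$ into itself. This step has the form
\begin{equation}\label{step}
w_{k+1}=w_k+\tau_k\Phi_k(w_k,\omega_k),\qquad\Phi_k=\hat F_{\eta_k}+O(\tau_k)\ \text{ in }C^1(\cW),
\end{equation}
with $\Phi_k$ uniformly bounded in $C^2(\cW)$. The $O(\tau_k)$ term accounts for the use of $f_{k+1}$ in \eqref{Gstep}. Let $\cG_k=\sigma(\omega_j:j<k)$, $F_k=F_{\eta_k}(w_k)$, and $\pi_k=\E_Z\Pi(G_k(Z))$. By Doob's inequality,
\begin{equation}\label{doob}
\E\bigg[\sup_{j\ge k}\Big\|w_j-w_k-\sum_{l=k}^{j-1}\tau_lF_l\Big\|^2\,\bigg|\,\cG_k\bigg]\le Ck^{1-2\alpha}.
\end{equation}

\begin{lemma}\label{lem:energy}
The sequence $U_k=2J(\nu_k)-V(\nu_k,f_k)+\eta_k\pi_k$ converges almost surely, and
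\begin{equation}\label{energy}
\E\sum_{k>k_0}\Big(\tau_k\|F_k\|^2+(\eta_{k-1}-\eta_k)\pi_k\Big)<\infty.
\end{equation}
Moreover, $\|g_k\|_\cH^2=O(k^{1-\alpha})$ almost surely.
\end{lemma}

\begin{proof}
Let $f^g=f_{\nu^g}$. By strong concavity, $g\mapsto f^g$ is Lipschitz and $\|f-f^g\|\le\|\nabla_fV_\eta(w)\|/\lambda$. The function $g\mapsto V_\eta(g,f^g)$ has gradient $(\nabla_gV_\eta)(g,f^g)$. Thus $U_\eta(w)=2V_\eta(g,f^g)-V_\eta(w)\ge0$ has a bounded Lipschitz gradient on $\cW$, and
\[
\ab{\nabla U_\eta,F_\eta}\le-\|\nabla_gV_\eta\|^2+\frac{2L}\lambda\|\nabla_gV_\eta\|\|\nabla_fV_\eta\|-\kappa\|\nabla_fV_\eta\|^2\le-c\|F_\eta\|^2.
\]
As $U_k=U_{\eta_k}(w_k)$, we deduce from \eqref{step} that
\[
\E[U_{k+1}+(\eta_k-\eta_{k+1})\pi_{k+1}\mid\cG_k]\le U_k-c\tau_k\|F_k\|^2+C\tau_k^2.
\]
Summing gives \eqref{energy}. Also, $U_k+C\sum_{j\ge k}\tau_j^2$ is a nonnegative supermartingale, so $U_k$ converges. The last claim follows from \eqref{doob}, \eqref{energy}, the Cauchy-Schwarz inequality, and $\sum_{j<k}\tau_j=O(k^{1-\alpha})$.
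\end{proof}

\subsection{A Lower Bound on the MSE Step}

\begin{lemma}\label{lem:tame}
For each $\delta>0$ there exists $c>0$ such that, if $w\in\cW$, $\eta\le c$, and $\int|\nabla f|^2d\nu^g\ge\delta$, then
\begin{equation}\label{tame}
\|\nabla_gV_\eta(w)\|_\cH\ge\frac{c}{(1+\E_Z|G(Z)|)^s\,(1+\|g\|_\cH)}.
\end{equation}
If $s=1$, the first factor in the denominator can be omitted.
\end{lemma}

\begin{proof}
The field $\xi=\nabla\phi_f+\eta\nabla\Pi$ is uniformly bounded and Lipschitz, and $\ab{\nabla_gV_\eta,h}_\cH=\E_Z[h\cdot\xi(G)]$ for $h\in\cH$. As $D$ is bounded below on $\cW$, there is $\delta'>0$, independent of $w$, with $\E_Z|\xi(G)|^2\ge3\delta'$ for small $\eta$. Fix a closed cube $\Omega'\subset\Omega$, depending only on $\delta'$, so large that $u=\xi(G)1_{\Omega'}$ satisfies $\E_Z|u|^2\ge2\delta'$. For $|y|\le\ell$,
\[
\|u(\cdot+y)-u\|_{L^1(\R^n)}\le C\ell\big(1+\|\nabla g\|_{L^1(\Omega')}\big)+C\varpi(\ell),
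\]
where $\varpi$ is the $L^1$ modulus of continuity of $G_11_{\Omega'}$. Let $h$ be the mollification of $u$ at scale $\ell=c/(1+\|\nabla g\|_{L^1(\Omega')})$. For $c$ small, $h\in C_c^\infty(\Omega)$ and $\E_Z[h\cdot\xi(G)]\ge\delta'$. Since $\|h\|_\cH\le C\ell^{-s}$,
\[
\|\nabla_gV_\eta\|_\cH\ge c\big(1+\|\nabla g\|_{L^1(\Omega')}\big)^{-s}.
\]
This proves the claim for $s=1$. In general, divide $\Omega'$ into cubes of side $\ell'\asymp(1+\|g\|_\cH)^{-1/s}$ and sum \eqref{interp} over them. As $\rho^Z$ is bounded below on $\Omega'$,
\[
\|\nabla g\|_{L^1(\Omega')}\le\frac C{\ell'}\|g\|_{L^1(\Omega')}+C(\ell')^{s-1}\|g\|_\cH\le C(1+\E_Z|G(Z)|)(1+\|g\|_\cH)^{1/s},
\]
which gives \eqref{tame}.
\end{proof}

Call a set $T\subseteq\{2,3,\dots\}$ {\it thin} if $\sum_{k\in T}1/(k\ln k)<\infty$. The complement of a finite union of thin sets is infinite.

\begin{corollary}\label{cor:thin}
In each case of Theorem~\ref{thm:main}, almost surely, the following sets are thin for all $\delta>0$:
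\[
\{k:\|F_k\|>\delta\},\qquad\{k:\eta_k\pi_k>\delta\},\qquad\Big\{k:\int|\nabla f_k|^2d\nu_k>\delta\Big\}.
\]
\end{corollary}

\begin{proof}
For the first two sets, use \eqref{energy} and $\eta_{k-1}-\eta_k\ge c\eta_k/(k\ln k)$. In case (i), $\eta_k\pi_k\le U_k$ is bounded, so $(1+\E_Z|G_k(Z)|)^{2s}=O(\ln k)$. This bound is trivial in case (ii) and not needed in case (iii). By Lemmas~\ref{lem:energy} and \ref{lem:tame}, there is a random $c>0$ such that all large $k$ in the third set satisfy
\[
\tau_k\|F_k\|^2\ge\frac{c\,k^{-\alpha}}{k^{1-\alpha}\ln k}=\frac c{k\ln k}.
\]
Now apply \eqref{energy}.
\end{proof}

\section{Escape from Collapsed States}\label{sec:escape}
By Corollary~\ref{cor:landscape}, the states that remain to be excluded lie in the sets
\[
\cS(b,\delta)=\Big\{w\in\cW:\int\Delta\phi_f\,d\nu^g\le-2b,\quad\int|\nabla f|^2d\nu^g\le\delta^3\Big\},\qquad b,\delta>0.
\]
These sets may be unbounded. Constants in this section may depend on $b$, but not on $w$, $k$, or $\delta$.

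\subsection{The Linearized Game}
Fix $w\in\cW$ and $\eta\in[0,1]$. With $\sA=\nabla^2_{gg}V_\eta$, $\sB=\nabla^2_{gf}V_\eta$, and $\sC=-\nabla^2_{ff}V_\eta\ge\lambda$, let
\[
\sM=F_\eta'(w)=\begin{pmatrix}-\sA&-\sB\\\kappa\sB^*&-\kappa\sC\end{pmatrix},\qquad\Sigma=\begin{pmatrix}I&0\\0&-I/\kappa\end{pmatrix},\qquad a=\frac{\kappa\lambda}2.
\]
The operator $\Sigma\sM$ is symmetric. For $u=(h,\psi)$, our choice of $\kappa_0$ gives
\[
\ab{u,\Sigma(\sM+a)u}\ge(a-L)\|h\|^2-2L\|h\|\|\psi\|+\frac\lambda2\|\psi\|^2\ge\|h\|^2+\frac\lambda4\|\psi\|^2.
\]
Hence $\ab{u,v}_*=\ab{u,\Sigma(\sM+a)v}$ is an inner product, whose norm $|\cdot|_*$ is equivalent to the original one uniformly in $(w,\eta)$. Moreover,
\begin{equation}\label{sym}
\ab{u,\sM v}_*=\ab{\sM u,\Sigma\sM v}+a\ab{u,\Sigma\sM v},
\end{equation}
so $\sM$ is self-adjoint for $\ab{\cdot,\cdot}_*$.

\begin{lemma}\label{lem:unstable}
For each $b>0$ there exist $\beta,c,C>0$ with the following property. If $\int\Delta\phi_f\,d\nu^g\le-2b$ and $\eta\le b/d$, then there is $h\in\cH$ with $\|h\|_\cH\le C$, $\E_Zh=0$, $\E_Z|h|^2\ge c$, and
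\begin{equation}\label{growth}
|e^{t\sM}(v,0)|_*\ge e^{\beta t}|\ab{h,v}_\cH|,\qquad\forall v\in\cH,\ t\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Write $\|h\|_2^2=\E_Z|h|^2$. Direct differentiation gives
\[
\sA h=\E_Z\big[K_Z\nabla^2(\phi_f+\eta\Pi)(G)h\big],\qquad\sB^*h=-\sum_{j=1}^d\E_Z[h_j\Gamma_j],
\]
where $\Gamma_j(z)=\partial_{y_j}(D(y)Q_y)|_{y=G(z)}$ is bounded in $\cF$. In particular,
\begin{equation}\label{L2}
\|\sA h\|_\cH+\|\sB^*h\|_\cF\le C\|h\|_2.
\end{equation}
The form $\mathfrak q(h)=\ab{h,(\sA+\sB\sC^{-1}\sB^*)h}$ extends to a uniformly bounded form on $L^2(\rho^Z;\R^d)$.

Take orthonormal functions $\zeta_1,\dots,\zeta_p\in L^2(\rho^Z)$ with $\zeta_i^2\equiv1$, and let $(\mathbf e_j)$ be the standard basis of $\R^d$. By Bessel's inequality, $\sum_{i,j}\|\sB^*(\zeta_i\mathbf e_j)\|^2\le\sum_j\E_Z\|\Gamma_j\|^2\le C$. As $\Delta\Pi\le d$,
\[
\sum_{i,j}\mathfrak q(\zeta_i\mathbf e_j)\le p\,\E_Z\big[\Delta(\phi_f+\eta\Pi)(G)\big]+C\le-pb+C.
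\]
If at most $d$ eigenvalues of $\mathfrak q$ on the span of the $\zeta_i\mathbf e_j$ were below $-b/(2d)$, this trace would be at least $-Cd-pb/2$. Fix $p=p(b)$ so large that this is impossible. Then replace the $\zeta_i$ by sufficiently close approximations in $C_c^\infty(\Omega)$, chosen in terms of $b$ only. We obtain a $(d+1)$-dimensional subspace of $\cH$ on which $\mathfrak q(h)\le-c\|h\|_\cH^2$.

For $h$ in this subspace and $u=(h,\sC^{-1}\sB^*h)$, the second component of $\sM u$ vanishes. Thus \eqref{sym} gives $\ab{u,\sM u}_*\ge-a\,\mathfrak q(h)\ge\beta|u|_*^2$ for some $\beta>0$. The spectral subspace $\mathcal X_+$ of $\sM$ for $[\beta,\infty)$ therefore has dimension at least $d+1$. Choose $u=(h,\psi)\in\mathcal X_+$ with $|u|_*=1$ and $\E_Zh=0$. By \eqref{sym} and \eqref{L2},
\[
\beta\le C\|h\|_2+\|\sB\psi\|^2-\kappa\|\sC\psi\|^2+a\ab{\psi,\sC\psi}\le C\|h\|_2+\Big(\frac{L^2}{\lambda^2}-\frac\kappa2\Big)\|\sC\psi\|^2\le C\|h\|_2.
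\]
Finally, $\tilde u=(\sM+a)^{-1}u$ lies in $\mathcal X_+$, has $|\tilde u|_*\le1$, and satisfies $\ab{\tilde u,(v,0)}_*=\ab{\Sigma u,(v,0)}=\ab{h,v}_\cH$. This implies \eqref{growth}.
\end{proof}

\subsection{Four Coupled Trajectories}
The next lemma is deterministic. It shows that an instability can be detected from a mixed second difference, even when that difference is much smaller than the first differences.

\begin{lemma}\label{lem:four}
Given $\beta>0$ and $\Lambda\ge1$, there exists $\delta_0>0$ such that the following holds for all small $\theta>0$, with $N=\lceil16\beta^{-1}\ln(1/\theta)\rceil$ and $\eps=N^{-3}$. In a Hilbert space, let $\sP$ be self-adjoint with $\Lambda^{-1}\le\sP\le\Lambda$, and let $\cU$ be convex with diameter at most $2\eps$. Let $\Psi_0,\dots,\Psi_{N-1}$ be maps whose derivatives are $\Lambda$-Lipschitz and satisfy $\|\Psi_i'-\sP\|\le\Lambda\eps$ on $\cU$. Consider four orbits $W_{i+1}^{pq}=\Psi_i(W_i^{pq})$, $p,q\in\{0,1\}$, and set $v_i=W_i^{11}-W_i^{10}-W_i^{01}+W_i^{00}$. Suppose that the initial points are within $\Lambda\theta$ of one another and
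\[
|W_0^{01}-W_0^{00}|\le\delta_0\theta,\qquad|v_0|\le\Lambda\theta^2,\qquad|\sP^iv_0|\ge\Lambda^{-1}e^{\beta i}\theta^2\quad\forall i\ge0.
\]
Then $W_i^{pq}\notin\cU$ for some $p,q$ and some $i\le N$.
\end{lemma}

\begin{proof}
Suppose that all these points lie in $\cU$. Let $\varrho(u)=\ln(|\sP u|/|u|)$. From $|\sP u|^2\le|\sP^2u||u|$, we get $\varrho(\sP u)\ge\varrho(u)$. Hence, if $|u'-\sP u|\le\eps'|u|$ with $\eps'$ small, then
\begin{equation}\label{logconvex}
\varrho(u')\ge\varrho(u)-C\eps',\qquad\big|\ln|u'|-\ln|u|-\varrho(u)\big|\le C\eps'.
\end{equation}

{\bf Step 1:} First differences grow slowly. Let $u_i$ be the difference of two of the orbits, with $u_0\ne0$. Then $|u_{i+1}-\sP u_i|\le\Lambda\eps|u_i|$. By \eqref{logconvex}, the second differences of $i\mapsto\ln|u_i|$ are at least $-C\eps$. As $|u_N|\le1$ and $\eps N^2$ is small, $|u_i|\le2|u_0|^{1-i/N}$. For any $\bar u\ge\max(|u_0|,\theta^2)$, it follows that
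\[
|u_i|\le2\bar u\,\theta^{-2i/N}\le2\bar u\,e^{\beta i/8}.
\]
This also holds when $u_0=0$.

{\bf Step 2:} The mixed difference grows quickly. Let $T^p$ be the average of $\Psi_i'$ over the segment from $W_i^{p0}$ to $W_i^{p1}$. Then $v_{i+1}=T^1v_i+(T^1-T^0)(W_i^{01}-W_i^{00})$. Apply Step 1 with $\bar u=\Lambda\theta$ and with $\bar u=\delta_0\theta$. For $\tilde v_i=v_i/\theta^2$, we find
\begin{equation}\label{mixed}
|\tilde v_{i+1}-\sP\tilde v_i|\le\Lambda\eps|\tilde v_i|+C\delta_0e^{\beta i/4}.
\end{equation}
Since $\varrho(\sP^i\tilde v_0)$ is nondecreasing in $i$, we have $i\varrho(\sP^i\tilde v_0)\ge\ln|\sP^i\tilde v_0|-\ln|\tilde v_0|\ge\beta i-2\ln\Lambda$. So there is $i_0=i_0(\beta,\Lambda)$ with $\varrho(\sP^{i_0}\tilde v_0)\ge7\beta/8$ and $|\sP^{i_0}\tilde v_0|\ge2e^{\beta i_0/2}$. By \eqref{mixed}, $|\tilde v_{i_0}-\sP^{i_0}\tilde v_0|\le C(\eps+\delta_0)$. For small $\delta_0$ and $\theta$, therefore,
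\[
\varrho(\tilde v_{i_0})\ge3\beta/4,\qquad|\tilde v_{i_0}|\ge e^{\beta i_0/2}.
\]
As long as $|\tilde v_i|\ge e^{\beta i/2}$, \eqref{logconvex} applies with $\eps_i'=\Lambda\eps+C\delta_0e^{-\beta i/4}$. We can arrange that $C\sum_{i<N}\eps_i'\le\beta/8$. By induction, $\varrho(\tilde v_i)\ge5\beta/8$ and $|\tilde v_i|\ge e^{\beta i/2}$ for $i_0\le i\le N$. Thus $|v_N|\ge\theta^2e^{\beta N/2}>1$, which contradicts $|v_N|\le4\eps$.
\end{proof}

\begin{proposition}\label{prop:escape}
For each $b>0$ there exists $\delta>0$ such that $\{k:w_k\in\cS(b,\delta)\}$ is almost surely thin.
\end{proposition}

\begin{proof}
Let $k$ be large, so that $\tau_k+\eta_k\le\min(\delta,b/d)$. Condition on $\cG_k$ and suppose that $w_k=(g,f)\in\cS(b,\delta)$. Take $\sM$, $|\cdot|_*$, $\beta$, and $h$ from Lemma~\ref{lem:unstable} at $(w_k,\eta_k)$. Let $\sP=e^{\sM}$ and $\theta=\tau_k$, with $N$ and $\eps$ as in Lemma~\ref{lem:four}, so that $N\asymp\ln k$. Set $\cU=\{w\in\cW:|w-w_k|_*\le\eps\}$.

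{\bf Step 1:} The coupling. Draw independent $x^0,x^1\sim\mud$ and $z^0,z^1\sim\rho^Z$. Run four copies $(w_j^{pq})_{j\ge k}$ of the algorithm from $w_k$. At step $k$, copy $(p,q)$ uses $x_1=x^p$ and $z_1'=z^q$. All other samples, including all later ones, are shared. Each copy has the law of the original process.

Let $y^q=G(z^q)$, and define $\vartheta=(1-D)\vartheta_0$, where
\[
\vartheta_0(x)=D(y^1)\,h(z^1)\cdot\nabla Q(y^1-x)-D(y^0)\,h(z^0)\cdot\nabla Q(y^0-x).
\]
Since $h$ is bounded and has variance at least $c$, we have $|h(z^1)-h(z^0)|\ge c$ with probability at least $c$. On this event $\vartheta_0\ne0$, because it represents in $\cF$ the nonzero functional
\[
\psi\mapsto D(y^1)h(z^1)\cdot\nabla\psi(y^1)-D(y^0)h(z^0)\cdot\nabla\psi(y^0).
\]
As $\int\vartheta_0\,dx=0$, the function $\vartheta$ changes sign, and so has positive variance under $\mud$. This variance is continuous in $(f,y^0,y^1,h(z^0),h(z^1))$. These parameters range over a compact set, since the ball $\{\|f\|_\cF\le R_0\}$ is compact in $C(\T^d)$. The variance is thus bounded below. Also, $\P(|\nabla f(y^q)|>\delta)\le\delta$ by Markov's inequality. Hence there is $p_0>0$ such that, for all small $\delta$, the event
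\[
E_1=\big\{|\vartheta(x^1)-\vartheta(x^0)|\ge p_0,\ \ |\nabla f(y^0)|\le\delta,\ \ |\nabla f(y^1)|\le\delta\big\}
\]
has probability at least $p_0$.

The points $W_0^{pq}=w_{k+1}^{pq}$ are within $C\theta$ of one another. On $E_1$, \eqref{Gstep} gives $|W_0^{01}-W_0^{00}|_*\le C\delta\theta$. The new logits $f^p=f+O(\theta)$ do not depend on $q$, and
\[
f^1-f^0=\frac{\kappa\theta}m\Big[(1-D(x^1))Q_{x^1}-(1-D(x^0))Q_{x^0}\Big].
\]
Therefore the mixed difference is $v_0=(v,0)$, where
\[
v=\frac\theta m\sum_{q=0}^1(-1)^{q+1}K_{z^q}\big(D^1\nabla f^1-D^0\nabla f^0\big)(y^q).
\]
On $E_1$, the last factor equals $D(y^q)\nabla(f^1-f^0)(y^q)+O(\delta\theta)$. Consequently, $|v_0|_*\le C\theta^2$ and
\[
\ab{h,v}_\cH=\frac{\kappa\theta^2}{m^2}\big(\vartheta(x^1)-\vartheta(x^0)\big)+O(\delta\theta^2).
\]
For small $\delta$, \eqref{growth} yields $|\sP^iv_0|_*\ge ce^{\beta i}\theta^2$ on $E_1$.

{\bf Step 2:} The block maps. Let $j_0=k+1$, and let $j_{i+1}$ be the first $j$ with $\sum_{j_i\le l<j}\tau_l\ge1$. Then $j_N\le k+Ck^\alpha\ln k$. Let $\Psi_i:\cW\to\cW$ be the composition of the steps $j_i,\dots,j_{i+1}-1$. By \eqref{step}, $\Psi_i'$ is $C$-Lipschitz.

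The operators $\hat F_{\eta_k}'(w_k,\omega_l)+\operatorname{diag}(0,\kappa\lambda)$ have bounded rank and bounded norm. Hence the $X_l=\hat F_{\eta_k}'(w_k,\omega_l)-\sM$, $l>k$, are independent, centered, and bounded in the Hilbert-Schmidt norm. By Doob's inequality, the event
\[
E_2=\Big\{\sup_{j>k}\Big\|\sum_{l=k+1}^j\tau_lX_l\Big\|\le\eps\Big\}
\]
has probability at least $1-C\eps^{-2}k^{1-2\alpha}=1-o(1)$.

Suppose that $E_2$ holds and $w_j^{00}\in\cU$ for all $k\le j\le j_N$. For these $j$, we have $\tau_j+|\eta_j-\eta_k|\le\eps$, so $A_j=\Phi_j'(w_j^{00},\omega_j)=\sM+X_j+O(\eps)$ when $j>k$. Within block $i$, the sums $S_j=\sum_{j_i\le l<j}\tau_l(A_l-\sM)$ are thus $O(\eps)$. Let $Y_{j_i}=I$ and $Y_{j+1}=(I+\tau_jA_j)Y_j$. Then $\tilde Y_j=(I-S_j)Y_j$ satisfies
\[
\tilde Y_{j+1}=(I+\tau_j\sM)\tilde Y_j+O(\tau_j\eps).
\]
It follows that $\Psi_i'(w_{j_i}^{00})=Y_{j_{i+1}}=\sP+O(\eps)$, and hence $\|\Psi_i'-\sP\|\le C\eps$ on all of $\cU$.

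{\bf Step 3:} Dissipation. The constants above give a $\Lambda$ for Lemma~\ref{lem:four} that does not depend on $\delta$. Choose $\delta$ so small that also $C\delta\le\delta_0$. By that lemma, on $E_1\cap E_2$ one of the four copies leaves $\cU$ by step $j_N$. The original process therefore does so with conditional probability at least $p_0/4-o(1)$. By \eqref{doob}, we then have $\sum_{k\le j<j_N}\tau_j\|F_j\|\ge c\eps$ with conditional probability at least $p_0/8$. The Cauchy-Schwarz inequality gives
\[
\E\bigg[\sum_{k\le j\le k+Ck^\alpha\ln k}\tau_j\|F_j\|^2\,\bigg|\,\cG_k\bigg]\ge\frac{c\eps^2}N\ge\frac c{(\ln k)^7}\qquad\text{on }\{w_k\in\cS(b,\delta)\}.
\]
Multiply by $(\ln k)^7/k$, take expectations, and sum over large $k$. By \eqref{energy} and $\alpha<1$,
\[
\sum_k\frac{\P(w_k\in\cS(b,\delta))}k\le C+C\sum_{j>k_0}j^{\alpha-1}(\ln j)^8\,\tau_j\,\E\|F_j\|^2<\infty.\qedhere
\]
\end{proof}

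\section{Convergence to the Data Distribution}\label{sec:conv}
We can now combine the three parts of the argument.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\lambda_0$ from Proposition~\ref{prop:landscape} and $\kappa_0$ from Section~\ref{sec:MSE}. For each $i\ge1$, Proposition~\ref{prop:escape} gives $\delta_i>0$ such that $\{k:w_k\in\cS(1/i,\delta_i)\}$ is almost surely thin. As $\cS(b,\delta)$ shrinks with $\delta$, we may assume $\delta_i\le1/i$. By Corollary~\ref{cor:thin}, there is almost surely a sequence $k_i\uparrow\infty$ such that, at $k=k_i$,
\[
\|F_k\|\le\delta_i,\qquad\eta_k\pi_k\le\delta_i,\qquad\int|\nabla f_k|^2d\nu_k\le\delta_i^3,\qquad\int\Delta\phi_{f_k}\,d\nu_k>-\frac2i.
\]
Passing to a subsequence, let $\nu_{k_i}\to\nu$. By strong concavity, $\|f_k-f_{\nu_k}\|_\cF\le\|F_k\|/(\kappa\lambda)$. Lemma~\ref{lem:basic} (ii) then shows that $f_{k_i}\to f_\nu$ in $\cF$, and hence in $C^2(\T^d)$. So $\nu$ satisfies the conditions of Corollary~\ref{cor:landscape}, which gives $\nu=\mud$ and $f_\nu=0$.

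It follows that $U_{k_i}\to0$. Since $U_k$ converges by Lemma~\ref{lem:energy}, the whole sequence $U_k$ tends to $0$. Strong concavity also gives
\[
U_k\ge J(\nu_k)+\frac\lambda2\|f_k-f_{\nu_k}\|_\cF^2.
\]
By Lemma~\ref{lem:basic} (ii) and the compactness of $\mathcal P(\T^d)$, we conclude that $\nu_k\to\mud$ and $f_k\to0$ in $\cF$.
\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:diverge}}\label{app:diverge}
Let $\rho^Z$ be a density that is smooth on $[0,\infty)$, positive on $[0,1)$, and zero on $[1,\infty)$. Let $\cH_0$ be the set of $e\in H^5(0,1)$ with $e(0)=e'(0)=\dots=e^{(4)}(0)=0$. We take
\[
\cH_K=\{z\mapsto az+e(z):a\in\R,\ e\in\cH_0\},\qquad\|az+e\|^2=a^2+\|e\|_{H^5}^2.
\]
This satisfies Assumption~\ref{asm:net} with $s=5$.

For a periodic function $\psi$ of mean zero, let $\psi^{[j]}$ be its $j$th periodic primitive of mean zero. By Lemma~\ref{lem:basic} (ii)--(iii), $f_*=f_{\Leb}$ is not constant. We can therefore choose $y_0$ with $(\phi_{f_*}')^{[2]}(y_0)<0$. Start from $f_1=f_*$ and $G_1(z)=y_0+a_1z$, with $a_1$ large. Then $G_k(z)=y_0+a_kz+e_k(z)$ for some $a_k\in\R$ and $e_k\in\cH_0$.

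{\bf Step 1:} The drifts. Consider $G(z)=y_0+az+e(z)$ with $\|e\|_{H^5}\le1$ and $a$ large. The operator $\mathsf Tu=-(u/G')'$ has norm at most $C/a$ from $H^j$ to $H^{j-1}$, for $1\le j\le4$. If $u(1)=0$, integration by parts gives
\[
\int_0^1u\,\psi(G)\,dz=-\frac{u(0)}a\psi^{[1]}(y_0)+\int_0^1(\mathsf Tu)\,\psi^{[1]}(G)\,dz.
\]
Use this once for $u=\rho^Z$, four times for $u=h\rho^Z$ with $h\in\cH_0$, and three times for $u=z\rho^Z$. In the second case, all boundary terms vanish. For $\|f\|_\cF\le R_0$, we obtain
\begin{gather}
|\E_Z\psi(G)|\le Ca^{-1}\|\psi\|_\infty,\label{equi}\\
|\E_Z[h\,\phi_f'(G)]|\le Ca^{-4}\|h\|_{H^5},\qquad\E_Z[Z\phi_f'(G)]=\rho^Z(0)\,(\phi_f')^{[2]}(y_0)\,a^{-2}+O(a^{-3}).\notag
\end{gather}
Fix $\eps\in(0,R_0/2)$ small and then $a_1$ large. Consider the region
\[
\mathcal R=\{a\ge a_1-1,\ \ \|e\|_{H^5}\le1,\ \ \|f-f_*\|_\cF\le\eps\}.
\]
There, the $a$-component of the drift $F_0$ lies in $[ca^{-2},Ca^{-2}]$, and its $e$-component has norm at most $Ca^{-4}$. By \eqref{equi} and strong concavity,
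\[
\ab{f-f_*,\nabla_fV}\le-\lambda\|f-f_*\|_\cF^2+Ca^{-1}\|f-f_*\|_\cF.
\]
So $\|f-f_*\|_\cF^2$ has nonpositive drift in $\mathcal R$ whenever it is at least $\eps^2/4$.

{\bf Step 2:} The iterates stay in $\mathcal R$. For small $\bar\tau$, \eqref{step} holds for all $k\ge1$; this does not require $\kappa\ge\kappa_0$. The increments of $a_k$, $e_k$, and $\|f_k-f_*\|_\cF^2$ equal $\tau_k$ times their drifts, up to martingale differences of size $O(\tau_k)$ and terms of size $O(\tau_k^2)$. By Doob's inequality, all partial sums of these errors are at most $\sqrt{\bar\tau}$ with probability $1-O(\bar\tau)$.

Work on this event, up to and including the first exit from $\mathcal R$. Looking back to the last time at which $\|f_k-f_*\|_\cF^2<\eps^2/4$, we get $\|f_k-f_*\|_\cF^2\le\eps^2/4+C\sqrt{\bar\tau}$. Let $\tilde a_k$ be $a_1$ plus the accumulated drift of $a_k$. Then $|a_k-\tilde a_k|\le\sqrt{\bar\tau}$ and $\tilde a_{k+1}-\tilde a_k\asymp\tau_k\tilde a_k^{-2}$. Hence
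\[
\|e_k\|_{H^5}\le\sqrt{\bar\tau}+C\sum_{j<k}\frac{\tilde a_{j+1}-\tilde a_j}{\tilde a_j^2}\le\sqrt{\bar\tau}+\frac C{a_1}.
\]
For $a_1$ large and $\bar\tau$ small, no exit can occur. As $\sum\tau_k=\infty$, we have $a_k\to\infty$, and \eqref{equi} shows that $\nu_k\to\Leb$.\qed

\section{Proof of Proposition~\ref{prop:landscape}}\label{app:landscape}
Suppose that the claim fails. Then there is a sequence of pairs $(\lambda,\nu)$ with $\lambda\to0$ such that $f=f_\nu\ne0$ and $\int D\,\Delta_{\mud}f\,d\nu\le0$. We suppress the index and pass to subsequences freely. Constants are uniform along the sequence. Set
\[
R=\|f\|_\cF,\qquad\cE=\lambda R^2,\qquad\mathcal I=\int D(1-D)|\nabla f|^2d\mud,\qquad\mu^f=(1-D)\mud,\qquad\nu^f=D\nu.
\]

{\bf Step 1:} Compactness. By Lemma~\ref{lem:basic} (i), Assumption~\ref{asm:data}, and the fact that $H^r$ is an algebra, we may take $\psi=\Delta_{\mud}f$ in \eqref{EL}. Since $\int(1-D)\Delta_{\mud}f\,d\mud=\mathcal I$ and $\ab{f,\Delta f}_\cF=-\|\nabla f\|_\cF^2$,
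\[
0\ge\int D\,\Delta_{\mud}f\,d\nu=\mathcal I+\lambda\|\nabla f\|_\cF^2-\lambda\ab{f,\nabla\ln\rhod\cdot\nabla f}_\cF.
\]
The last inner product is at most $CR\|\nabla f\|_\cF$. Therefore
\begin{equation}\label{apriori}
\|f\|_{H^{r+1}}\le CR,\qquad\mathcal I\le C\cE.
\end{equation}
Hence $f/R$ converges in $\cF$, and so in $C^1$, to some $u$ with $\|u\|_\cF=1$. By Lemma~\ref{lem:basic} (iii), $u$ has a zero, and is thus not constant. If $R$ stayed bounded, $D(1-D)$ would be bounded below and \eqref{apriori} would give $\int|\nabla(f/R)|^2d\mud\le C\lambda\to0$, a contradiction. So $R\to\infty$.

{\bf Step 2:} Bounds on $\mu^f$. From $V(\nu,f)\ge0$, we get $\cE\le4\ln2$ and $\int f^-d\mud\le-\int\ln D\,d\mud\le2\ln2$. Hence $u\ge0$, and $f\ge cR$ on a fixed ball. Note that $|\nabla\sqrt{1-D}|^2\le D(1-D)|\nabla f|^2$. Poincar\'e's inequality then yields
\[
\|\sqrt{1-D}\|_{H^1}^2\le C(\mathcal I+e^{-cR}).
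\]
On the other hand, $f$ has a zero and is $CR$-Lipschitz, so the left side is at least $cR^{-d}$. The term $e^{-cR}$ can thus be absorbed. Using \eqref{apriori} and the embedding $H^1\subset L^{2d/(d-1)}$, we obtain
\begin{equation}\label{mass}
\cE\ge cR^{-d},\qquad\mu^f(A)\le C\cE|A|^{1/d}\quad\text{for all Borel }A\subseteq\T^d.
\end{equation}
We will reach a contradiction by showing that $\cE=o(\cE)$.

{\bf Step 3:} Truncation. Let $\theta=(\ln R)^{-2}$ and $M=\ln(1/(\theta\cE))$, so that $1\le M\le C\ln R$. Let $\bar f$ be the truncation of $f$ to $[-M,M]$. As $D(1-D)\ge e^{-M}/4$ where $|f|\le M$,
\begin{equation}\label{H1}
\int|\nabla\bar f|^2dx\le Ce^M\mathcal I\le C/\theta.
\end{equation}
Take $\psi=f$ in \eqref{EL}. Since $1-D\le e^{-f}$ and $D\le e^f$,
\[
\cE=\int f\,d(\mu^f-\nu^f)\le\int\bar f\,d(\mu^f-\nu^f)+2e^{-M}.
\]

Let $\ell=1/\lceil R^{1/r}\rceil$. Cover $\T^d$ by the closed cubes $S$ of side $2\ell$ centered on the grid of mesh $\ell$. Take a subordinate partition of unity $(\chi_S)$ with $|\nabla^j\chi_S|\le C_j\ell^{-j}$, and set $\psi=\sum_S(\min_S\bar f)\chi_S$. Then $\psi\le\bar f$ and $\|\psi\|_{H^{r-1}}\le CM\ell^{1-r}\le CM\ell R$. By \eqref{EL} and \eqref{apriori},
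\[
\int\psi\,d(\mu^f-\nu^f)=\lambda\ab{f,\psi}_\cF\le C\lambda\|f\|_{H^{r+1}}\|\psi\|_{H^{r-1}}\le CM\ell\,\cE=o(\cE).
\]
As $\int(\bar f-\psi)\,d\nu^f\ge0$ and $e^{-M}=\theta\cE$, we are left with $\cE\le\int(\bar f-\psi)\,d\mu^f+o(\cE)$. Define
\[
\cB_S=\big\{x\in S:\min\nolimits_S\bar f+\theta<f(x)<M\big\},\qquad\cB=\bigcup\nolimits_S\cB_S.
\]
Outside $\cB\cup\{f\ge M\}$, we have $\bar f-\psi\le\theta$. Moreover, $\mu^f(f\ge M)\le\theta\cE$ and $M\theta\to0$. By \eqref{mass},
\begin{equation}\label{last}
\cE\le CM|\cB|^{1/d}\cE+o(\cE).
\end{equation}

{\bf Step 4:} The set $\cB$ is small. Let $\bar r=\lceil r\rceil$ and $\gamma=\ell^{1/(\bar rd)}$. We sort the cubes into three classes.

(a) No polynomial of degree at most $\bar r$ is within $\theta/4$ of $f$ on $S$. By \eqref{poly}, each such cube has $|f|_{H^{r+1}(S)}^2\ge c\theta^2\ell^{d-2r-2}$. The cubes have bounded overlap. By \eqref{apriori} and $R\ell^r\le1$, their total volume is at most $C\theta^{-2}\ell^2$.

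(b) $|\cB_S|\le\gamma|S|$. These cubes contribute at most $C\gamma$ to $|\cB|$.

(c) On each remaining cube, a polynomial $P$ of degree at most $\bar r$ is within $\theta/4$ of $f$, and $|P|\le M+1$ on $\cB_S$. The Remez inequality of \citet{BG73} states that $\sup_S|P|\le(4d|S|/|A|)^{\bar r}\sup_A|P|$ for measurable $A\subseteq S$. Taking $A=\cB_S$, we get $\sup_S|\nabla P|\le CM\gamma^{-\bar r}/\ell$. Hence $\bar f\le\min_S\bar f+3\theta/4$ at all points of $S$ within distance $c\ell\theta\gamma^{\bar r}/M$ of a minimizer of $f$ on $S$. These points fill a fraction at least $c(\theta/M)^d\ell$ of $S$. But $\bar f>\min_S\bar f+\theta$ on $\cB_S$, which fills a fraction at least $\gamma\ge\ell$. By Poincar\'e's inequality,
\[
\ell^2\int_S|\nabla\bar f|^2dx\ge c\,\theta^2(\theta/M)^d\ell\,|S|.
\]
By \eqref{H1}, the total volume of these cubes is at most $C\theta^{-3}(M/\theta)^d\ell$.

Altogether, $|\cB|\le C(\ln R)^C\gamma$, where $\gamma$ is at most a fixed negative power of $R$. Thus $M|\cB|^{1/d}\to0$, and \eqref{last} gives $\cE=o(\cE)$. This contradiction completes the proof.\qed

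\end{document}
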